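# THE MINIMAX RISK IN BIO-ASSAY

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** In a quantal assay $n_i$ subjects receive the dose $t_i$, where $t_1<\cdots<t_k$. The numbers $Y_i$ who respond are independent and binomial $(n_i,F(t_i))$, with $F$ an unknown distribution function. Kraft and van Eeden [6] allow as a decision any non-decreasing $G$ with values in $[0,1]$ and use the loss $\int(F-G)^2\,dW$. They show that the Bayes estimates and their limits form a complete class, and they compute one such estimate.

Here we ask how small the maximum risk of an estimate can be. Throughout, $W$ is a continuous distribution function, the design is fixed in advance, and $F$ ranges over all distribution functions.

The doses cut the line into $m=k+1$ open cells. Let $w$ be the largest $W$-measure of a cell. Even a statistician who knew every $F(t_i)$ would have maximum risk at least $w/4$. One would expect sampling error to add to this, but from a finite sample size on it adds nothing.

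**Theorem 1.** *The minimax risk is at least $w/4$. It is exactly $w/4$, and is attained by a rule not depending on $W$, if either*

(i) $\sum_i 1/n_i\le1$, *or*

(ii) $\min_i n_i\ge C_0\sqrt k$, *where $C_0$ is an absolute constant.*

The main result locates the sample size at which this happens for the balanced design $W(t_i)=i/m$, $n_i=n$. Let $R(k,n)$ be its minimax risk, which is non-increasing in $n$. Let $n^*(k)$ be the least $n$ for which $R(k,n)=1/(4m)$.

Let $r_q(b)$ be the minimax risk, under total squared error, for estimating $\theta$ from one $N(\theta,I_q)$ observation when $0\le\theta_1\le\cdots\le\theta_q\le b$. Put

$$\kappa=\sup_{q\ge1,\ b>0}\ \frac{r_q(b)}{(qb^2)^{1/3}}.$$

**Theorem 2.** *The constant $\kappa$ is positive and finite. For the balanced design:*

(a) *As $k$ and $n$ tend to infinity in any manner,*

$$R(k,n)\sim\max\Big\{\frac1{4(k+1)},\ \frac{\kappa}{(6nk)^{2/3}}\Big\}.$$

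(b) *As $k\to\infty$,* $\ n^*(k)\sim\frac43\kappa^{3/2}\sqrt k$.

Thus the errors of interpolation and of sampling combine by their maximum, not their sum. Beyond about $\frac43(\kappa k)^{3/2}$ subjects in all, further subjects at the same doses leave the minimax risk exactly unchanged.

Theorem 1 is proved in Sections 2 and 3, and Theorem 2 in Sections 4 to 6. Section 7 treats the example of [6], and Section 9 discusses earlier work. The letter $C$ denotes absolute constants, not always the same.

**2. The risk function.** Put $p_i=F(t_i)$ and $X_i=Y_i/n_i$, with $p_0=X_0=0$ and $p_m=X_m=1$. Estimates of $p$ are given the same end values. Let

$$d_j=p_j-p_{j-1},\qquad s=\sum_{j=1}^m d_j^2,\qquad \epsilon=1-d_J,$$

where $d_J$ is a largest $d_j$. Since $\sum d_j=1$,

$$1-s\ge\epsilon. \tag{1}$$

Let $g=(g_1,\dots,g_m)\in[0,1]^m$ be a function of the individual responses, and put $e_j=g_j-\frac12(p_{j-1}+p_j)$. Define

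$$S(g)=\sum_{j=1}^m\ \max_{p_{j-1}\le a_j\le p_j}E(g_j-a_j)^2=\frac s4+Q_1(g)+Q_2(g), \tag{2}$$

where

$$Q_1(g)=\sum_j d_j|Ee_j|,\qquad Q_2(g)=\sum_jEe_j^2 .$$

These quantities depend on $F$ only through $p$.

**Lemma 1.** *Every rule has maximum risk at least $w/4$. To every $g$ there corresponds a rule, not depending on $W$, whose risk at each $F$ is at most $wS(g)$.*

Proof. Unit masses at two points $x<x'$ of one cell produce the same data, and their distribution functions differ by 1 on $[x,x')$. The average of the two risks is therefore at least $(W(x')-W(x))/4$. Let $x,x'$ approach the ends of a cell of measure $w$.

For the second statement, replace $g$ by its conditional expectation given the sufficient statistic $Y$, and then arrange the coordinates in increasing order. Now $S(g)$ is a maximum of $E|g-a|^2$ over vectors $a$, all of which are non-decreasing, so neither step increases it. Let $G$ equal the resulting $g_j$ on the $j$th cell, and make $G$ right-continuous. On that cell $p_{j-1}\le F\le p_j$, and the doses have $W$-measure zero. Integration gives the bound. ∎

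Proof of Theorem 1 under (i). Take $g_j=\frac12(X_{j-1}+X_j)$. Then $Q_1=0$. Since $p_i(1-p_i)=\sum_{u\le i<v}d_ud_v$,

$$Q_2=\frac12\sum_i\frac{p_i(1-p_i)}{n_i}=\frac12\sum_{u<v}d_ud_v\sum_{u\le i<v}\frac1{n_i}\le\frac12\sum_{u<v}d_ud_v=\frac{1-s}4 .$$

Hence $S(g)\le\frac14$ for all $p$. ∎

**3. A minimax rule.** From here through Section 6 all $n_i$ equal $n$. This suffices for (ii), since extra subjects can be ignored. Put

$$\Delta=k^{1/3}n^{-2/3}.$$

Let $\hat p$ be the maximum likelihood estimate under the order restriction [1],

$$\hat p_i=\min_{v\ge i}\max_{u\le i}\frac{X_u+\cdots+X_v}{v-u+1},$$

where $1\le u$, $v\le k$, and the minimum and maximum may be interchanged.

The margin $(1-s)/4$ left by (2) vanishes with $\epsilon$, so we need error bounds which do the same. The first is obtained by the method of Zhang [11].

**Lemma 2.** *For every $i$, $E(\hat p_i-p_i)^2\le50\epsilon/n$. For every $D\subset\{1,\dots,k\}$,*

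$$\sum_{i\in D}E(\hat p_i-p_i)^2\le C\big(|D|^{1/3}\epsilon^{4/3}n^{-2/3}+\epsilon n^{-1}\log(ek)\big).$$

Proof. We may assume that $\epsilon>0$ and that $D$ is not empty. Call $\{i<J\}$ and $\{i\ge J\}$ the two runs of doses. On the first $p_i\le\epsilon$, and on the second $1-p_i\le\epsilon$. Every $X_i$ therefore has variance at most $\sigma^2=\epsilon/n$.

Let $l_i$ be the largest $l$ such that $i+l-1$ is in the run of $i$ and $p_{i+l-1}-p_i\le\sigma/\sqrt l$. Take $v=i+l_i-1$ in the formula for $\hat p_i$. This gives

$$(\hat p_i-p_i)^+\le\sigma/\sqrt{l_i}+\max_{l\ge l_i}|T_l|/l,$$

where $T_l$ is the sum of the $l$ consecutive errors $X_u-p_u$ ending at $v$. Apply Doob's inequality on each range $2^rl_i\le l<2^{r+1}l_i$. The second moment of the maximum is then at most

$$\sum_{r\ge0}\frac{4\cdot2^{r+1}l_i\sigma^2}{(2^rl_i)^2}=\frac{16\sigma^2}{l_i}.$$

Thus $E[(\hat p_i-p_i)^+]^2\le25\sigma^2/l_i$.

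If $l_i\le l$, then either $i$ is among the last $l$ members of its run, or $p_{i+l}-p_i>\sigma/\sqrt{l+1}$. The differences $p_{i+l}-p_i$ within runs sum to at most $l\epsilon$. There are therefore at most $2l+l\sqrt{l+1}\,\epsilon/\sigma$ such $i$. Since $1/l_i=\sum_{l\ge l_i}1/(l(l+1))$, every integer $H\ge1$ gives

$$\sum_{i\in D}\frac1{l_i}\le2\log H+2(\sqrt H-1)\frac\epsilon\sigma+\frac{|D|}H .$$

For $H=\min\{k,\lceil(|D|\sigma/\epsilon)^{2/3}\rceil\}$ this is at most $1+2\log k+3|D|^{1/3}(\epsilon/\sigma)^{2/3}$. The negative parts are treated symmetrically. ∎

Write $\hat d_j=\hat p_j-\hat p_{j-1}$ and define

$$g'_j=\begin{cases}\frac12(\hat p_{j-1}+\hat p_j)&\text{if }\hat d_j\le\frac12,\\[2pt] \frac12(X_{j-1}+X_j)&\text{if }\hat d_j>\frac12.\end{cases}$$

The raw frequencies are used at a large jump because bias there enters (2) to first order.

**Lemma 3.** *For $g'$ we have $Ee_j^2\le51\epsilon/n$ for every $j$, and*

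$$Q_1(g')\le C\epsilon n^{-1/2},\qquad Q_2(g')\le C\epsilon\big(\epsilon^{1/3}\Delta+n^{-1}\log(ek)\big).$$

Proof. Let $\eta_j$ and $\xi_j$ be the values of $e_j$ given by the first and the second formula. Then $E\eta_j^2\le50\epsilon/n$, $E\xi_j^2\le\epsilon/n$, $E\xi_j=0$ and $|\xi_j|\le1$. The first assertion follows.

Put $\rho=E|\hat p-p|^2$, so that $\sum E\eta_j^2\le\rho$. At most three $j$ have $d_j>\frac14$. For the others $P(\hat d_j>\frac12)\le16E(\hat d_j-d_j)^2$, and these bounds sum to at most $64\rho$. Hence $Q_2\le65\rho+3\epsilon/n$, and Lemma 2 applies.

By the first assertion, the terms of $Q_1$ with $j\ne J$ sum to at most $8\epsilon n^{-1/2}$. If $\epsilon\ge\frac14$, it also gives $|Ee_J|\le16\epsilon n^{-1/2}$. If $\epsilon<\frac14$, then

$$|Ee_J|=|E(e_J-\xi_J)|\le P(\hat d_J\le\tfrac12)\le16E(\hat d_J-d_J)^2\le C\epsilon/n .\qquad∎$$

Proof of Theorem 1 under (ii). If $n\ge C_0\sqrt k$ and $C_0$ is large enough, Lemma 3 gives $Q_1(g')+Q_2(g')\le\epsilon/4$ for all $p$. By (1) and (2), $S(g')\le\frac14$. ∎

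**4. An a priori distribution for $F$.** The normal problem defining $r_q(b)$ has a compact convex parameter set. By Wald's theory [9] it has a least favorable a priori distribution, whose Bayes risk is $r_q(b)$ and whose Bayes estimate is minimax. That estimate is a posterior mean, and is a bounded continuous function of the observation.

We stack small copies of this distribution. Write $\phi(x)=x(1-x)$.

**Lemma 4.** *Fix $q$ and $b$. If $k\to\infty$ and $1\le n=O(\sqrt k)$, then*

$$mR(k,n)\ge(1+o(1))\,\frac{r_q(b)}{(qb^2)^{1/3}}\,6^{-2/3}\Delta .$$

Proof. Fix $\delta\in(0,\frac12)$ and put

$$B=\Big\lfloor\Big(\frac{6nk}{qb^2}\Big)^{1/3}\Big\rfloor,\qquad a_\nu=\frac\nu B,\qquad h_\nu=\Big\lfloor\frac{\phi(a_\nu)b^2B^2}n\Big\rfloor,$$

for those integers $\nu$ with $\delta\le a_\nu\le1-\delta$. The $h_\nu$ tend to infinity uniformly. Starting from the first dose, assign to each $\nu$ in turn a block of $q$ consecutive groups of $h_\nu$ doses. Since $\sum_\nu\phi(a_\nu)<B/6$, fewer than $k$ doses are used.

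Independently for each block, draw $\theta$ from the least favorable distribution, and set $p_i=a_\nu+\theta_u/(bB)$ on its $u$th group. Set $p_i=1$ at the remaining doses. Then $p$ is non-decreasing. Let $F$ be the distribution function with these values which has all its mass at the doses.

This $F$ equals $p_i$ on the cell to the right of $t_i$. By Jensen's inequality, $m\int(F-G)^2dW$ is at least the total squared error of the cell averages of $G$ as estimates of $p$. Hence $mR(k,n)$ is at least the Bayes risk for $p$, which is the sum of the Bayes risks of the blocks.

In block $\nu$ the $q$ group totals are sufficient. Add to each an independent uniform variable on $(-\frac12,\frac12)$, which loses no information. Then subtract $nh_\nu a_\nu$ and divide by $(nh_\nu\phi(a_\nu))^{1/2}$. By the local limit theorem for the binomial, the resulting law approaches $N(\theta,I_q)$ in total variation, uniformly in $\theta$ and $\nu$.

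Estimates may be confined to the parameter set, so the loss is bounded and the Bayes risk for $\theta$ tends uniformly to $r_q(b)$. The block therefore contributes

$$(1+o(1))\frac{h_\nu}{b^2B^2}\,r_q(b)=(1+o(1))\frac{\phi(a_\nu)}n\,r_q(b).$$

The sum over blocks is $(1+o(1))\,r_q(b)(B/n)\int_\delta^{1-\delta}\phi$. Let $\delta\to0$ and use $\int_0^1\phi=\frac16$. ∎

Clearly $\kappa>0$. Taking $n=\lceil C_0\sqrt k\rceil$ in Lemma 4 and using Theorem 1 shows that $\kappa\le\frac14(6C_0)^{2/3}$. Put

$$A=\kappa\,6^{-2/3}\Delta=k\,\kappa\,(6nk)^{-2/3}.$$

For $k\to\infty$ and $n=O(\sqrt k)$, Lemmas 1 and 4 give

$$mR(k,n)\ge\max\{\tfrac14,\ (1+o(1))A\}. \tag{3}$$

**5. Estimation at the dosage levels.** To match (3) we need an estimate of $p$ which attains the constant $A$. It must also improve enough, when $p$ has jumps, to pay for the term $s/4$ in (2). We begin with one short block.

**Lemma 5.** *Fix $y_0$. Suppose that $\ell$ doses have $n$ subjects each, and that it is known that $a\le p_1\le\cdots\le p_\ell\le a+V$, where $[a,a+V]\subset[0,1]$ and $n\ell V^2\le y_0$. There is an estimate $\tilde p$ such that*

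$$E|\tilde p-p|^2\le\kappa\,\ell^{1/3}\Big(\frac{\phi(a)V}n\Big)^{2/3}+\frac{o(1)}n$$

*as $\ell\to\infty$, uniformly in $n,a,V,p$.*

Proof. By compactness we may work along a sequence for which $a$ converges, $\phi(a)\to\sigma^2$ and $n\ell V^2\to y$. We must show that $n$ times the minimax risk has upper limit at most $\kappa\sigma^{4/3}y^{1/3}$. If $y=0$ the constant estimate $a$ suffices, so let $y>0$.

Fix $q$ and divide the doses into $q$ consecutive groups whose sizes differ by at most one. Let $\bar p_u$ and $\bar X_u$ be the group averages. Consider estimates which are constant on groups. Their squared error is the sum of the squared error for the averages, weighted by group size, and the sum of squares of $p$ within groups. The latter is at most $\lceil\ell/q\rceil V^2=(y/q+o(1))/n$.

If $\sigma=0$, use $\bar X_u$. Since $V\to0$, the first part then has expectation $o(1)/n$.

If $\sigma>0$, put

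$$\lambda=\frac{\sqrt{n\ell/q}}\sigma,\qquad Z_u=\lambda(\bar X_u-a),\qquad\theta_u=\lambda(\bar p_u-a).$$

The $\theta_u$ are non-decreasing and lie in $[0,\lambda V]$, and $\lambda V\to b=\sqrt{y/q}/\sigma$. Let $\psi$ be the bounded continuous minimax estimate for $r_q(b)$, and estimate $\bar p_u$ by $a+\psi_u(Z)/\lambda$.

Along any sequence of permitted $p$, the vector $Z-\theta$ tends in law to $N(0,I_q)$ by Lindeberg's theorem. Passing to subsequences on which $\theta$ converges, we obtain

$$\limsup\ \sup_pE|\psi(Z)-\theta|^2\le r_q(b)\le\kappa(y/\sigma^2)^{1/3}.$$

The first part of the error is $(1+o(1))\sigma^2|\psi(Z)-\theta|^2/n$.

In both cases the upper limit in question is at most $\kappa\sigma^{4/3}y^{1/3}+y/q$, and $q$ is arbitrary. ∎

**Lemma 6.** *If $k,n\to\infty$ with $n=O(\sqrt k)$, there are estimates $\tilde p\in[0,1]^k$ such that, uniformly in $p$,*

$$E|\tilde p-p|^2\le A(1-s)+o(\Delta).$$

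Proof. Fix $\zeta\in(0,\frac12)$ and an integer $L\ge3$. At each dose split the subjects into a first sample of size $n_1=\lceil(1-\zeta)n\rceil$ and a second of size $n_2=n-n_1$. Put

$$U=\lceil(nk)^{1/3}\rceil,\qquad\ell=\lceil Lk/U\rceil,\qquad B=\lfloor k/\ell\rfloor .$$

Then $U/n\sim\Delta$, $\ell\to\infty$, $B\le U/L$ and $B\sim U/L$. Form $B$ consecutive blocks of $\ell$ doses. Fewer than $\ell=o(k)$ doses remain.

For block $\nu$, round the smallest value of $p$ down and the largest up to multiples of $1/U$. This gives an interval $[a_\nu,a_\nu+V_\nu]$. Call the list of these intervals the *outline* of $p$. Both sequences of endpoints are non-decreasing, so the number $M$ of outlines satisfies, for large $k$,

$$\log M\le2\log\binom{U+B}{B}\le CU\,\frac{\log L}L. \tag{4}$$

Call a block *steep* if $V_\nu>L^2/U$. For each outline form an estimate from the first sample, as follows. On the blocks which are not steep, use Lemma 5. It applies because $n_1\ell V_\nu^2\le(1+o(1))L^5$. At all other doses use the maximum likelihood estimate computed from all $k$ doses.

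(a) *The estimate belonging to the true outline.* We have $\sum V_\nu\le1+2B/U\le2$, so at most $2U/L^2$ blocks are steep. Together with the remainder they contain at most $3k/L$ doses for large $k$. By Lemma 2 these doses contribute at most $CL^{-1/3}\Delta+o(\Delta)$ to the risk.

Let $\sum'$ denote summation over the other blocks. By Lemma 5 and Hölder's inequality they contribute at most

$$\kappa\,k^{1/3}n_1^{-2/3}\Big(\sum{}'\phi(a_\nu)V_\nu\Big)^{2/3}+o(\Delta). \tag{5}$$

Let $K$ be the union, over these blocks, of the unrounded intervals from the smallest to the largest value of $p$. The intervals do not overlap and have length at most $L^2/U$. Rounding adds at most $2/U$ to each. Hence

$$\sum{}'\phi(a_\nu)V_\nu\le\int_K\phi+\frac2L+o(1).$$

If $d_j>L^2/U$, then $K$ does not meet $(p_{j-1},p_j)$. The integral of $\phi$ over an interval of length $d$ is least when the interval is at an end of $[0,1]$, where it equals $d^2/2-d^3/3$. The squares of the remaining $d_j$ sum to at most $L^2/U$. Therefore

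$$6\int_K\phi\le1-3s+2\sum_jd_j^3+o(1)\le1-3s+2s^{3/2}+o(1).$$

With $x=\sqrt s$ we have

$$1-3x^2+2x^3=(1-x)^2(1+2x)\le(1-x^2)^{3/2},$$

because $(1-x)(1+2x)^2=1+3x-4x^3\le(1+x)^3$. Substitute this in (5) and add the other doses. The estimate $p^\circ$ belonging to the true outline then satisfies, uniformly in $p$,

$$E|p^\circ-p|^2\le(1-\zeta)^{-2/3}A(1-s)+CL^{-1/3}\Delta+o(\Delta). \tag{6}$$

(b) *Choice of an outline.* Let $X^*$ be the vector of frequencies in the second sample, and let $\tilde p$ be one of the $M$ estimates nearest to $X^*$.

Condition on the first sample. Let $T$ be the largest value of $|\langle X^*-p,v\rangle|$ over the unit vectors $v$ pointing from $p^\circ$ to the other estimates. From $|X^*-\tilde p|\le|X^*-p^\circ|$ we get

$$|\tilde p-p|^2-|p^\circ-p|^2\le2T|\tilde p-p^\circ|\le2T\big(|\tilde p-p|+|p^\circ-p|\big).$$

Thus $|\tilde p-p|\le|p^\circ-p|+2T$. Hoeffding's inequality gives $P(T>t)\le2Me^{-2n_2t^2}$. By (4), for large $k$,

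$$ET^2\le\frac{1+\log2M}{2n_2}\le C\Delta\,\frac{\log L}{\zeta L}.$$

Combine this with (6) by Minkowski's inequality. By taking $\zeta$ small and then $L$ large, we make the excess of the risk over $A(1-s)$ eventually less than any prescribed positive multiple of $\Delta$, uniformly in $p$. A diagonal choice of $\zeta$ and $L$, followed by truncation to $[0,1]$, completes the proof. ∎

**6. The critical sample size.**

Proof of Theorem 2(a). By passing to subsequences we may suppose that $n/\sqrt k\to c\in[0,\infty]$. If $c=\infty$, then $A\to0$ and Theorem 1 gives the result. Otherwise (3) is the required lower bound.

For the upper bound put $g''_j=\frac12(\tilde p_{j-1}+\tilde p_j)$, with $\tilde p$ from Lemma 6. Then $Q_2(g'')\le E|\tilde p-p|^2$. If $c=0$, then $A\to\infty$ while $s/4+Q_1\le\frac54$. Hence $S(g'')\le(1+o(1))A$, as required.

Now let $0<c<\infty$, so that $A\to A_0=\kappa(6c)^{-2/3}$. Before forming $g''$, move each $\tilde p_i$ to the nearest point of $[X_i-n^{-1/4},X_i+n^{-1/4}]$. Except with probability at most $2e^{-2\sqrt n}=o(1/k)$, this interval contains $p_i$. In that case the move does not increase the error, and leaves it at most $2n^{-1/4}$. Consequently, uniformly in $p$,

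$$\max_jEe_j^2=o(1),\qquad Q_2(g'')\le A_0(1-s)+o(1). \tag{7}$$

In particular $Q_1(g'')=o(1)$, and

$$S(g'')\le\frac s4+A_0(1-s)+o(1)\le\max\{\tfrac14,A_0\}+o(1).$$

Lemma 1 completes the proof. ∎

Proof of Theorem 2(b). The equation $A_0=\frac14$ has the root $c^*=\frac43\kappa^{3/2}$. Let $n=\lceil c\sqrt k\rceil$. If $0<c<c^*$, then (3) gives $n^*(k)>n$ for large $k$.

Let $c>c^*$ and put $\gamma=\frac14-A_0>0$. We must find, for large $k$, a $g$ with $S(g)\le\frac14$ at every $p$, with no remainder term.

By Lemma 3 we can fix $\epsilon_0\in(0,\frac13)$ so small that, for all large $k$,

$$Q_1(g')+Q_2(g')\le\gamma\epsilon/2\qquad\text{whenever }\epsilon\le3\epsilon_0. \tag{8}$$

Let $\Gamma$ be the event $\max_j(X_j-X_{j-1})\ge1-2\epsilon_0$. Take $g=g'$ on $\Gamma$ and $g=g''$ otherwise. All estimates below are uniform in $p$.

Suppose first that $\epsilon\le\epsilon_0$. The variable $n(X_{J-1}+1-X_J)$ is a sum of independent Bernoulli variables with total mean $n\epsilon$. Off $\Gamma$ it exceeds $2n\epsilon_0$. With $x=\epsilon/(2\epsilon_0)\le\frac12$, Chernoff's bound gives

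$$P(\Gamma^c)\le(xe^{1-x})^{2n\epsilon_0}\le ex\,(\sqrt e/2)^{2n\epsilon_0-1}.$$

Hence $mP(\Gamma^c)\le\gamma\epsilon/2$ for large $k$, also when $\epsilon=0$. By (8) and (1),

$$S(g)\le S(g')+mP(\Gamma^c)\le\frac s4+\gamma\epsilon\le\frac14 .$$

Suppose next that $\epsilon>\epsilon_0$. Let $e'_j$ and $e''_j$ be the errors of $g'$ and $g''$. Since $e_j^2\le e_j'^2+e_j''^2$, Lemma 3 and (7) give $Q_1(g)=o(1)$. Further,

$$Q_2(g)\le Q_2(g'')+\sum_jE(e_j'^2\,1_\Gamma).$$

If $\epsilon\le3\epsilon_0$, the last sum is at most $\gamma\epsilon/2$ by (8). If $\epsilon>3\epsilon_0$, then $\Gamma$ requires $|X_i-p_i|>\epsilon_0/2$ for some $i$, so the sum is at most $2mke^{-n\epsilon_0^2/2}=o(1)$. In either case (7) and (1) give

$$S(g)\le\frac14-\gamma(1-s)+\frac{\gamma\epsilon}2+o(1)\le\frac14-\frac{\gamma\epsilon_0}2+o(1).$$

Thus $S(g)\le\frac14$ for all $p$ once $k$ is large, and Lemma 1 gives $n^*(k)\le n$. ∎

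**7. Example.** Let $W$ be uniform on $(0,1)$, and take the doses $\frac14,\frac12,\frac34$ of [6, Section 6]. The Bayes estimate computed there vanishes at 0 and is linear on $[0,\frac14]$, so it is at most $4x$ on that interval. Unit masses at points decreasing to 0 show that its maximum risk is at least

$$\int_0^{1/4}(1-4x)^2dx=\frac1{12},$$

whatever the sample sizes.

By Theorem 1(i), three subjects at each dose suffice for maximum risk $\frac1{16}$. The rule arranges the numbers

$$\tfrac12X_1,\qquad\tfrac12(X_1+X_2),\qquad\tfrac12(X_2+X_3),\qquad\tfrac12(X_3+1)$$

in increasing order and uses them on the four cells. No estimate, for any three fixed doses and any number of subjects, has a smaller maximum risk.

**8. Remarks.**

1. The continuity of $W$ cannot be dropped from Theorem 1. If $k=1$ and $W$ is a unit mass at the dose, then $w=0$, while the minimax risk is $1/(4(1+\sqrt n)^2)$ by [4].

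2. Condition (i) requires at least $k^2$ subjects and condition (ii) only a multiple of $k^{3/2}$. Theorem 2(b) shows that the order $\sqrt k$ in (ii) cannot be lowered.

3. The constant $\kappa$ is given only by its variational formula, and its numerical value is not determined here. Theorem 2 makes no assertion about unequal allocations or doses chosen sequentially.

**9. Some related results.** When a sample of size $n$ from $F$ is observed directly, Phadia [7] found minimax estimates for integrated squared error, extending the binomial solution of Hodges and Lehmann [4]. The minimax risk in that problem decreases with every observation. Minimax problems for a monotone function evaluated without error at finitely many points go back to Kiefer [5]. The bound $w/4$ is an elementary argument of that kind.

Midpoint estimates for a parameter which is identified only up to an interval are studied by Dominitz and Manski [2]. In a partially identified problem of treatment choice, Stoye [8] found that minimax regret ceases to depend on the sampling variance once that variance is small. This is the closest precedent known to me for the phenomenon in Theorem 1.

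The order $N^{-2/3}$ for the squared error in estimating a bounded monotone function from $N$ observations is well known; see Zhang [11], whose argument is adapted in Lemma 2. The use of independent copies of small least favorable distributions to obtain a sharp constant is familiar from, for example, Donoho and Johnstone [3]. Selection by a second sample, as in Lemma 6, is also standard; see Wegkamp [10]. I know of no earlier determination of the exact minimax risk for the problem of [6], of its asymptotic constant, or of the critical sample size.
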